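\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Nr}{\mathsf{N}_{\mathrm{rand}}}
\newcommand{\Nd}{\mathsf{N}_{\mathrm{det}}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\textbf{CREST: Optimal Randomized Integration of Monotone Flows}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Extragradient methods can be read as integrators of the flow $\dot\theta=-F(\theta)$, and Luo et al.\ recently proposed to remove their discretization bias with random mid-points. The resulting guarantees have the same order as the deterministic ones, which leaves open what randomization buys. We determine the randomized query complexity of following a monotone flow, up to logarithms and jointly in all parameters. If $F$ is monotone and $L$-Lipschitz with $\|F(\theta_0)\|\le M$, then computing the state at time $T$ to accuracy $\varepsilon$ takes
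\[
\widetilde\Theta\Big(LT\big(1+(M/L\varepsilon)^{2/3}\big)\Big)
\]
evaluations of $F$, whereas every deterministic method needs $\Omega(LT(1+M/L\varepsilon))$. The upper bound is attained by Curved Randomized Extrapolation with Stochastic Telescoping (CREST), an explicit method whose steps are exactly unbiased for the flow. Its error has order $3/2$ in the step size and depends on the horizon only through logarithms, without strong monotonicity. We also find the complexity for operators with a Lipschitz Jacobian. Finally, we show that randomization gives a polynomial speedup for computing the equilibrium that the dynamics select, even for convex gradient flows.
\end{abstract}

\section{Introduction}
Convex minimization, convex-concave games and unconstrained monotone Variational Inequalities (VIs) all ask for a zero of a monotone operator $F:\R^p\to\R^p$. Behind the first-order methods for these problems stands the flow
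\begin{equation}\label{eq:flow}
\dot\theta(\tau)=-F(\theta(\tau)),\qquad \theta(0)=\theta_0 .
\end{equation}
It models how gradient-based players behave over time. When it converges and there are many equilibria, it also determines which one they reach.

\subsection{Motivation}
Luo, Sahin, Upadhyay, Sharif and Hashemi \cite{rampage} treat Extragradient (EG) \cite{korpelevich} as an integrator of \eqref{eq:flow}. They point out that its fixed mid-point gives a biased estimate of the average of $F$ along the extrapolation segment, with a bias of order $\eta^2\nabla^2F[F,F]$ at step size $\eta$. Their methods RAMPAGE and RAMPAGE+ sample the segment at one random point, or at an antithetic pair. The evidence for an advantage consists of a local Taylor expansion and experiments. The convergence rates that they prove are those of EG.

The underlying question is one of complexity. \emph{Can a randomized method follow a monotone flow with fewer evaluations than every deterministic method, and what is the best it can do?} On a fixed time interval, the optimal orders for general Lipschitz fields are classical: $1$ without randomization and $3/2$ with it \cite{kacewicz,heinrich,daun,bochacik}. Those results absorb the horizon into constants that can be exponential in $LT$. In optimization, $LT$ plays the role of the iteration count or the condition number, so its exponent matters as much as the order.

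\medskip\noindent\textbf{A Bilinear Game as Motivating Example:}
Let $F(x,z)=(z,-x)$ and $\|\theta_0\|=1$, so that the flow stays on the unit circle. RAMPAGE+ coincides with EG on affine fields, and here each step multiplies $\|\theta\|^2$ by $1-\eta^2+\eta^4$. After $N$ steps of size $\eta=T/N\le1/2$ the norm is at most $\exp(-3T^2/(8N))$. Accuracy $\varepsilon\le1/2$ therefore requires $N\ge3T^2/(16\varepsilon)$.

The classical randomized mid-point rule has a local variance of order $\eta^4$ on this example. Even if its bias is ignored, these variances add up to $T\eta^3$, which calls for about $T^{4/3}\varepsilon^{-2/3}$ steps. We show that about $T\varepsilon^{-2/3}$ evaluations suffice for \emph{every} monotone $1$-Lipschitz field with $\|F(\theta_0)\|\le1$, and that this cannot be improved.

\subsection{Proposed Idea}
A high-order method handles the bilinear game easily, but a Lipschitz field has no higher derivatives to exploit. Monotonicity supplies a substitute. Define the \emph{dissipation} between two points by
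\[
D(a,b)=\langle F(a)-F(b),a-b\rangle\ge0 .
\]
A monotone field must be nearly affine wherever it dissipates little.

\begin{proposition}\label{prop:affine}
Let $F$ be monotone and $L$-Lipschitz. For all points $x_0,\dots,x_k$ and real weights with $\sum_i\alpha_i=0$,
\[
\Big\|\sum_i\alpha_iF(x_i)\Big\|\le L\Big\|\sum_i\alpha_ix_i\Big\|+2\Big(L\sum_{i,j}|\alpha_i||\alpha_j|D(x_i,x_j)\Big)^{1/2}.
\]
\end{proposition}

This is a signed form of known inequalities for convex combinations \cite{zarantonello,burachik}. We apply it to interpolation weights along a trajectory. It shows that on each step the velocity is a low-degree polynomial, up to a remainder controlled by the dissipation between nearby points of the trajectory. That dissipation has a finite budget over all time:
\begin{equation}\label{eq:budget0}
\int_0^\infty D\big(\theta(\tau+\sigma),\theta(\tau)\big)\,d\tau\le\tfrac12\|\theta(\sigma)-\theta(0)\|^2\le\tfrac12\sigma^2\|F(\theta_0)\|^2 .
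\end{equation}

We therefore extrapolate along a polynomial curve instead of a segment, and use random mid-points only for the remainder. The \emph{sum} of the local variances is then bounded through \eqref{eq:budget0}. A small bias remains because the curve is not the true trajectory, and a random telescoping sum removes it exactly. The last ingredient is that the budget survives the noise that the method itself injects.

\subsection{Theoretical Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{Long-Time Error:} CREST has root-mean-square error $\widetilde O(M\sqrt L\,\eta^{3/2})$ for every monotone $L$-Lipschitz operator, with no polynomial factor in the horizon (Theorem~\ref{thm:upper}).
\item \textbf{Minimax Complexity:} We prove a matching lower bound for all randomized algorithms and a polynomially larger one for all deterministic algorithms. The result covers every bound on $\nabla^2F$, from affine to merely Lipschitz operators (Theorem~\ref{thm:main}).
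\item \textbf{Equilibrium Selection:} Under a standard growth condition with condition number $\kappa$, computing the limit of the flow to relative accuracy $1/R$ takes $\widetilde\Theta(\kappa+\kappa^{1/3}R^{2/3})$ randomized evaluations and $\Omega(\kappa+R)$ deterministic ones (Theorem~\ref{thm:select}).
\end{itemize}

\section{Preliminaries and Problem Formulation}
Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences. Appendix~\ref{app:related} discusses earlier work.

\begin{assumption}\label{ass:F}
The operator $F:\R^p\to\R^p$ satisfies the following, with $L,M>0$ and $H\in[0,\infty]$.
\begin{enumerate}[leftmargin=*]
\item It is monotone and $L$-Lipschitz, and $\|F(\theta_0)\|\le M$.
\item If $H<\infty$, it is differentiable and its Jacobian is $H$-Lipschitz in operator norm. The value $H=\infty$ imposes no condition.
\end{enumerate}
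\end{assumption}

Let $\Phi_\tau x$ be the solution of \eqref{eq:flow} at time $\tau$, started from $x$. We use the following standard facts \cite{brezis}. The first is a differentiation, the second follows from it, and the third follows from the second with $b=\Phi_\sigma a$ and $\sigma\downarrow0$.

\begin{lemma}\label{lem:flow}
For all $a,b$ and $\tau\ge0$,
\[
\tfrac{d}{d\tau}\|\Phi_\tau a-\Phi_\tau b\|^2=-2D(\Phi_\tau a,\Phi_\tau b),\qquad
\|\Phi_\tau a-\Phi_\tau b\|\le\|a-b\|,\qquad \|F(\Phi_\tau a)\|\le\|F(a)\|.
\]
\end{lemma}

\noindent\textbf{The Integration Problem:}
An algorithm knows $p,\theta_0,L,M,H,T,\varepsilon$ and evaluates $F$ at arbitrary, adaptively chosen points. It must return a point within $\varepsilon$ of $\Phi_T\theta_0$ with probability at least $9/10$, for every $p$ and every $F$ satisfying Assumption~\ref{ass:F}. Let $\Nr$ and $\Nd$ be the least worst-case numbers of evaluations for randomized and for deterministic algorithms. The dimensionless parameters are
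\[
K=LT,\qquad Q=\frac{MT}{\varepsilon},\qquad B=\frac{HM^2T^3}{\varepsilon}.
\]

\section{CREST and Its Analyses}\label{sec:crest}
Fix an integer $q\ge1$, and put $\Lambda=3+\ln q$ and $w_0=1/(4q^2)$. For $1\le i\le k\le q$, let $c_{k,i}=\sin^2\frac{(2i-1)\pi}{4k}$ be the Chebyshev nodes of $[0,1]$. They satisfy $c_{k,i}\le1-\sin^2\frac{\pi}{4k}\le 1-w_0$.

A \emph{basic step} of size $h$ from $x$ draws independent $w\sim\mathrm{Unif}([0,w_0])$ and $u\sim\mathrm{Unif}([0,1])$. Let $I_k$ denote interpolation by a polynomial of degree less than $k$ at the shifted nodes $c_{k,i}+w\in[0,1]$. Starting from the constant curve $y_0\equiv x$, the step computes
\begin{equation}\label{eq:basic}
\begin{aligned}
P_k&=I_k[F\circ y_{k-1}],& y_k(r)&=x-h\int_0^rP_k(s)\,ds\qquad(k=1,\dots,q),\\
g&=F\circ y_q-P_q,& \Psi_h(x)&=y_q(1)-\tfrac h2\big(g(u)+g(1-u)\big).
\end{aligned}
\end{equation}
For $q=1$ this is RAMPAGE+ with the integration scale $c=1$ of \cite{rampage}.

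Let $Y_j(x)$ be the result of $2^j$ independent basic steps of size $\eta2^{-j}$, started from $x$. At iteration $t$, draw $J\ge1$ with $\Prob(J=j)=2\cdot3^{-j}$ and, using three independent runs, set
\begin{equation}\label{eq:crest}\tag{CREST}
\theta_{t+1}=Y_0(\theta_t)+\frac{3^J}{2}\big(Y_J(\theta_t)-Y'_{J-1}(\theta_t)\big).
\end{equation}
An iteration takes $1+3\sum_{j\ge1}(2/3)^j=7$ basic steps on average, each with $q(q+1)/2+2$ evaluations. Its expected cost is thus at most $21q^2$.

\subsection{Lipschitz Monotone Operators}
Our first result needs no differentiability.

\begin{theorem}\label{thm:upper}
Let $F$ be monotone and $L$-Lipschitz with $\|F(\theta_0)\|\le M$. Suppose that $q\Lambda L\eta\le10^{-3}$, and put $\rho=2\Lambda L\eta$. Then \eqref{eq:crest} satisfies $\E[\theta_{t+1}\mid\theta_0,\dots,\theta_t]=\Phi_\eta\theta_t$. For every $N\le\rho^{1-2q}$ and $\varepsilon>0$, the errors $e_t=\theta_t-\Phi_{t\eta}\theta_0$ satisfy
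\[
\max_{t\le N}\E\|e_t\|^2\le Cq^2\Lambda^2LM^2\eta^3,\qquad
\Prob\Big(\max_{t\le N}\|e_t\|>\varepsilon\Big)\le\frac{Cq^2\Lambda^2LM^2\eta^3}{\varepsilon^2}.
\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The horizon enters only through the requirement $N\le\rho^{1-2q}$, which is met with $q=O(\log N)$. The flow need not contract, so old errors need not be forgotten. The bound holds because the errors committed along the whole path are small in total.

\subsection{Minimax Query Complexity}
The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $K\ge1$, $Q\ge20$ and $H\in[0,\infty]$, and put
\[
\mathcal C=K+\min\big\{K^{1/3}Q^{2/3},\,B^{2/5}\big\}.
\]
Then
\[
c\,\mathcal C\le\Nr\le C\,\mathcal C\,\ln^4(K+Q),\qquad \Nd\ge c\big(K+\min\{Q,\,B^{1/2}\}\big).
\]
The upper bound is attained by \eqref{eq:crest}.
\end{theorem}

We prove it in Appendix~\ref{app:main}. The case $H=\infty$ gives the bounds in the abstract. Once $\varepsilon<M/L$, randomization saves a factor of at least $(M/L\varepsilon)^{1/3}$, up to logarithms. For finite $H$, the theorem quantifies the curvature bias identified in \cite{rampage}. No placement of deterministic evaluations avoids the cost $B^{1/2}$, and randomization lowers it to $B^{2/5}$, until monotonicity caps the two costs.

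\begin{remark}\label{rem:const}
Let $H=\infty$ and $Q\ge K^{1+\gamma}$ for a fixed $\gamma>0$. Then the logarithms disappear, and $\Nr=\Theta_\gamma(K^{1/3}Q^{2/3})$. Indeed, take $q=1+\lceil1/\gamma\rceil$ and $N=\lceil Aq\Lambda K^{1/3}Q^{2/3}\rceil$ with a large absolute constant $A$. With $\eta=T/N$ we get $\rho\le2K^{-2\gamma/3}/(Aq)$. Hence $N\rho^{2q-1}=2\Lambda K\rho^{2q-2}\le1$, and Theorem~\ref{thm:upper} applies.
\end{remark}

\subsection{Application to Equilibrium Selection}
Suppose that $\mathrm{zer}(F)\neq\emptyset$, and let $\Pi$ be the projection onto this closed convex set. Assume, for a known $\mu>0$, the growth condition
\begin{equation}\label{eq:growth}
\langle F(\theta),\theta-\Pi\theta\rangle\ge\mu\|\theta-\Pi\theta\|^2\qquad\text{for all }\theta .
\end{equation}
It permits many equilibria, as in overparameterized models. Finding \emph{some} equilibrium is easy, since forward steps of size $\mu/L^2$ converge linearly. We ask for the one selected by the dynamics, $\theta_\infty=\lim_{\tau\to\infty}\Phi_\tau\theta_0$. Define $\Nr^\infty$ and $\Nd^\infty$ as before, with target $\theta_\infty$, over operators that satisfy \eqref{eq:growth} and Assumption~\ref{ass:F} with $H=\infty$.

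\begin{theorem}\label{thm:select}
The limit $\theta_\infty$ exists. Let $\kappa=L/\mu$ exceed a suitable absolute constant, and let $R=M/(\mu\varepsilon)\ge20$. Then
\[
c\big(\kappa+\kappa^{1/3}R^{2/3}\big)\le\Nr^\infty\le C\big(\kappa+\kappa^{1/3}R^{2/3}\big)\ln^5(\kappa+R),\qquad \Nd^\infty\ge c(\kappa+R).
\]
For $R\ge C\kappa$, both lower bounds already hold for gradients of convex functions.
\end{theorem}

Appendix~\ref{app:select} gives the proof. At high accuracy, conservative and non-conservative fields thus have the same randomized complexity, up to logarithms.

\section{Conclusion}
Random mid-points give a polynomial advantage over all deterministic methods, both for following a monotone flow and for computing the equilibrium that it selects. We determined the optimal randomized cost of both tasks up to logarithms. The dependence on the horizon is governed by one principle: the nonlinearity met along a trajectory is bounded by its dissipation, and the total dissipation is finite. Our results concern exact evaluations, unconstrained problems and unrestricted dimension, and we have not optimized constants. They make no claim about finding an arbitrary equilibrium faster. Projected dynamics and sharp bounds in fixed dimension are natural next questions.

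\appendix
\section{Related Work}\label{app:related}
\noindent\textbf{Randomized Integrators:}
Random evaluation times for differential equations go back to Stengle \cite{stengle}; see also \cite{kruse,bochacik}. Kacewicz \cite{kacewicz}, Heinrich and Milla \cite{heinrich} and Daun \cite{daun} established the optimal gain of half an order on a fixed interval. Correcting a polynomial predictor with a random sample of its defect, as in \eqref{eq:basic}, is an idea from that literature. For bounded $K$, the powers of $1/\varepsilon$ in Theorem~\ref{thm:main} are the ones found there. What is new is the joint dependence on horizon and accuracy, in particular both bounds on the term $K^{1/3}Q^{2/3}$. The closest recent work is by Eisenmann, Jans, Kruse and Podhaisky \cite{eisenmann}. Their implicit method has order $5/2$ for twice differentiable, one-sided Lipschitz fields, with constants that are not exponential in $L$. It does not address the optimal dependence on the horizon.

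\medskip\noindent\textbf{Monotone Flows and Sampling:}
Implicit Euler has order $1/2$ for general monotone flows \cite{crandall} and order $1$ for convex gradient flows \cite{rulla}. Random mid-points entered Langevin sampling through \cite{shen}, and a lower bound for pathwise approximation appears in \cite{cao}. For approximating the law instead of the path, deterministic mid-points can be better \cite{chen}.

\medskip\noindent\textbf{Debiasing and Lower Bounds:}
The sweeps in \eqref{eq:basic} are Picard iterations with Chebyshev interpolation \cite{clenshaw}. Random telescoping is due to McLeish \cite{mcleish} and Rhee and Glynn \cite{rhee}, and was applied to proximal points in \cite{asi}. Hiding signed bumps is Bakhvalov's method for quadrature lower bounds; see \cite{novak}. Our task there is to make the bumps large without losing monotonicity and without damping their effect. The term $K$ uses a chain in the manner of \cite{nemirovsky} and a random matrix argument in the manner of \cite{simchowitz,braverman}. It is a bound of a known type, which we prove in the form that we need.

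\section{Proofs of Proposition \ref{prop:affine} and Theorem \ref{thm:upper}}\label{app:upper}
\subsection{Proof of Proposition \ref{prop:affine}}
\begin{proof}
First take probability weights $\pi_i$. Put $\bar x=\sum\pi_ix_i$, $\bar F=\sum\pi_iF(x_i)$, $d=\bar F-F(\bar x)$ and $z=\bar x+d/(2L)$. Expanding around the means gives
\[
0\le\sum_i\pi_iD(x_i,z)=\frac12\sum_{i,j}\pi_i\pi_jD(x_i,x_j)+\langle\bar F-F(z),\bar x-z\rangle .
\]
Since $\|F(z)-F(\bar x)\|\le\|d\|/2$, the last inner product is at most $-\|d\|^2/(4L)$. Hence
\begin{equation}\label{eq:convex}
\|\bar F-F(\bar x)\|^2\le2L\sum_{i,j}\pi_i\pi_jD(x_i,x_j).
\end{equation}
For $\alpha\ne0$, write $\alpha=m(\pi^+-\pi^-)$ with probability weights $\pi^\pm$ of disjoint supports and means $\bar x^\pm$. Then $m\|F(\bar x^+)-F(\bar x^-)\|\le L\|\sum\alpha_ix_i\|$. Apply \eqref{eq:convex} to $\pi^+$ and $\pi^-$, and combine the two remainders with $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$.
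\end{proof}

\subsection{The Error of a Basic Step}
For $0\le\sigma\le h$, the dissipation at lag $\sigma$ within a step of length $h$ is
\[
\cD(z;h,\sigma)=\int_0^{h-\sigma}D(\Phi_{\tau+\sigma}z,\Phi_\tau z)\,d\tau .
\]

\begin{lemma}\label{lem:step}
There is a nonnegative measure $\nu$ on $[0,1]$ of mass at most $1$, depending only on $q$, with the following property. If $\rho_h:=2\Lambda Lh\le1/2$, then for all $x,z$,
\[
\E\|\Psi_h(x)-\Phi_hz\|^2\le(1+8\rho_h)\|x-z\|^2+18h^2\rho_h^{2q}\|F(z)\|^2+\Gamma,
\]
where $\Gamma=1440\,q^2\Lambda^2Lh\int\cD(z;h,sh)\,\nu(ds)$. If $H<\infty$, the bound also holds with $\Gamma=18\Lambda^2H^2h^6\|F(z)\|^4$.
\end{lemma}

\begin{proof}
\emph{Interpolation weights.} Let $\ell_1,\dots,\ell_k$ be the Lagrange basis of the unshifted nodes $c_{k,i}$. We use two classical facts \cite{rivlin}. First, $\sum_i|\ell_i|\le1+\frac2\pi\ln k$ on $[0,1]$. Second, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $\cosh(n\varphi)$ on $[1,\cosh\varphi]$. Since $1+2w_0\le\cosh(1/q)$, applying the second fact to each sum $\sum\pm\ell_i$ gives
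\begin{equation}\label{eq:lebesgue}
1+\sum_i|\ell_i|\le1+\cosh(1)\big(1+\tfrac2\pi\ln q\big)\le\Lambda\qquad\text{on }[-w_0,1].
\end{equation}

\emph{The predictor.} For $r\in[0,1]$ let $Z(r)=\Phi_{rh}z$ and $v=F\circ Z$. Write $\|\cdot\|_2$ for the norm of $L^2[0,1]$. Set $P_0=0$ and
\[
a=\|x-z\|,\qquad E_k=\|v-P_k\|_2,\qquad d_k=\sup_r\|y_k(r)-Z(r)\|\le a+hE_k .
\]
Fix $k$ and $r$. Put $r_0=r$, $\alpha_0=1$, and $r_i=c_{k,i}+w$, $\alpha_i=-\ell_i(r-w)$ for $i\ge1$. Proposition~\ref{prop:affine} at the points $Z(r_i)$ gives
\begin{equation}\label{eq:interp}
\|(v-I_kv)(r)\|\le L\|(Z-I_kZ)(r)\|+n_k(r),\qquad
n_k(r)^2=4L\sum_{i,j}|\alpha_i||\alpha_j|D(Z(r_i),Z(r_j)).
\end{equation}
The curve $y_{k-1}$ has degree less than $k$, so $I_k$ reproduces it. By \eqref{eq:lebesgue}, $\|(Z-I_kZ)(r)\|\le\Lambda d_{k-1}$. Also $I_kv-P_k=I_k[v-F\circ y_{k-1}]$ is bounded by $\Lambda Ld_{k-1}$. Therefore
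\[
E_k\le2\Lambda La+\rho_hE_{k-1}+\|n_k\|_2 .
\]
Since $E_0\le\|F(z)\|$ and $\rho_h\le1/2$, iteration gives
\begin{equation}\label{eq:delta}
E_q\le4\Lambda La+\delta,\qquad d_q\le2a+h\delta,\qquad
\delta:=\rho_h^q\|F(z)\|+\sum_{k=1}^q2^{k-q}\|n_k\|_2 .
\end{equation}

\emph{The corrector.} Condition on $w$, and let $\lambda=Lh\le\rho_h/6\le1/12$. The mean of $\Psi_h(x)$ over $u$ is $x-h\int_0^1F\circ y_q$, while $Z(1)=z-h\int_0^1v$. The squared bias is thus at most
\[
\big((1+2\lambda)a+\lambda h\delta\big)^2\le(1+\lambda)(1+2\lambda)^2a^2+\lambda(1+\lambda)h^2\delta^2\le(1+\rho_h)a^2+h^2\delta^2 .
\]
The variance is at most
\[
h^2\|g\|_2^2\le h^2(Ld_q+E_q)^2\le h^2(5\Lambda La+2\delta)^2\le7\rho_ha^2+8h^2\delta^2 .
\]
Adding the two, and applying Cauchy--Schwarz to $\delta$, we obtain
\begin{equation}\label{eq:onestep}
\E\|\Psi_h(x)-\Phi_hz\|^2\le(1+8\rho_h)a^2+9h^2\E\delta^2,\qquad
\delta^2\le2\rho_h^{2q}\|F(z)\|^2+4\sum_k2^{k-q}\|n_k\|_2^2 .
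\end{equation}

\emph{Averaging over the shift.} In $\E_w\|n_k\|_2^2$ substitute $r=r'+w$, so that $r'\in[-w_0,1]$. For fixed $r'$, the weights $\alpha_i$ and the lags $s_{ij}=|r_i-r_j|\in[0,1]$ do not depend on $w$, and all the points $r_i$ translate with $w$. The integral of $D(Z(r_i),Z(r_j))\ge0$ over those $w\in[0,w_0]$ with $r'+w\in[0,1]$ is therefore at most $\cD(z;h,s_{ij}h)/h$. Hence
\[
\E_w\|n_k\|_2^2\le\frac{4L}{hw_0}\int_{-w_0}^1\sum_{i,j}|\alpha_i||\alpha_j|\,\cD(z;h,s_{ij}h)\,dr'
=\frac{20q^2\Lambda^2L}{h}\int\cD(z;h,sh)\,\nu_k(ds).
\]
The measure $\nu_k$ defined by this identity depends only on $k$ and $q$. Its mass is at most $1$, because $(1+w_0)\Lambda^2/w_0\le5q^2\Lambda^2$. Insert this in \eqref{eq:onestep} and take $\nu=\frac12\sum_k2^{k-q}\nu_k$ to get the first claim.

If $H<\infty$, expand $F$ to first order at $z$, using $\|\nabla F(z)\|\le L$ and $\|Z(r_i)-z\|\le h\|F(z)\|$. This gives the inequality in \eqref{eq:interp} with $n_k=\frac12\Lambda Hh^2\|F(z)\|^2$ instead. The second claim then follows from \eqref{eq:onestep}.
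\end{proof}

\subsection{Dissipation Along a Noisy Path}
The next lemma extends \eqref{eq:budget0}. The noise enters with the small factor $L\sigma$ because its two leading contributions cancel.

\begin{lemma}\label{lem:budget}
Let $\theta_{t+1}=\Phi_\eta\theta_t+\xi_t$, where $\E[\xi_t\mid\theta_0,\dots,\theta_t]=0$ and $V=\sum_{t<N}\E\|\xi_t\|^2<\infty$. Then for $0\le\sigma\le\eta$,
\[
\sum_{t<N}\E\,\cD(\theta_t;\eta,\sigma)\le\tfrac12\sigma^2M^2+L\sigma V .
\]
\end{lemma}

\begin{proof}
Let $G(x)=\|\Phi_\sigma x-x\|^2$. Condition on the past, and write $a=\Phi_\eta\theta_t$, $b=\Phi_{\eta-\sigma}\theta_t$ and $\xi=\xi_t$. By Lemma~\ref{lem:flow},
\[
\|a-b\|^2=G(\theta_t)-2\cD(\theta_t;\eta,\sigma).
\]
Since $a=\Phi_\sigma b$ and $\xi$ is centered,
\[
\E\|\Phi_\sigma(a+\xi)-a\|^2\le\E\|a+\xi-b\|^2=\|a-b\|^2+\E\|\xi\|^2 .
\]
The trajectories from $a+\xi$ and $a$ stay within distance $\|\xi\|$, so $\|\Phi_\sigma(a+\xi)-\Phi_\sigma a-\xi\|\le L\sigma\|\xi\|$. Consequently
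\[
\E\langle\Phi_\sigma(a+\xi)-a,\xi\rangle=\E\langle\Phi_\sigma(a+\xi)-\Phi_\sigma a,\xi\rangle\ge(1-L\sigma)\E\|\xi\|^2 .
\]
Expanding $G(a+\xi)=\|(\Phi_\sigma(a+\xi)-a)-\xi\|^2$ and using these three relations gives
\[
\E G(\theta_{t+1})\le G(\theta_t)-2\cD(\theta_t;\eta,\sigma)+2L\sigma\E\|\xi\|^2 .
\]
Take total expectations, sum over $t$, and use $G\ge0$ and $G(\theta_0)\le\sigma^2M^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
\emph{One iteration.} Let $h_j=\eta2^{-j}$ and $m_j(x)=\E\|Y_j(x)-\Phi_\eta x\|^2$. Apply Lemma~\ref{lem:step} successively with $z=\Phi_{ih_j}x$ for $0\le i<2^j$. We have $(1+8\rho2^{-j})^{2^j}\le2$ and $\|F(z)\|\le\|F(x)\|$. Moreover $\sum_i\cD(\Phi_{ih_j}x;h_j,\sigma)\le\cD(x;\eta,\sigma)$ for $\sigma\le h_j$. This gives
\begin{equation}\label{eq:mj}
m_j(x)\le36\cdot8^{-j}\eta^2\rho^{2q}\|F(x)\|^2+2880\,q^2\Lambda^2Lh_j\int\cD(x;\eta,sh_j)\,\nu(ds).
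\end{equation}
The crude bound $\cD(x;\eta,\sigma)\le\eta L\sigma^2\|F(x)\|^2$ shows that $m_j(x)\le C8^{-j}\eta^2\|F(x)\|^2$. Hence $\sum_j\E\|Y_j-Y'_{j-1}\|<\infty$, and the mean of an iteration from $x$ is
\[
\E Y_0+\sum_{j\ge1}(\E Y_j-\E Y_{j-1})=\lim_j\E Y_j=\Phi_\eta x .
\]
Its variance $\cV(x)$ satisfies
\begin{equation}\label{eq:var}
\cV(x)\le2m_0(x)+2\sum_{j\ge1}3^j\big(m_j(x)+m_{j-1}(x)\big)=8\sum_{j\ge0}3^jm_j(x).
\end{equation}
In particular $\cV(x)\le C\eta^2\|F(x)\|^2$. By induction all iterates are square integrable, so $V=\sum_{t<N}\E\cV(\theta_t)$ is finite.

\emph{The global error.} Unbiasedness and Lemma~\ref{lem:flow} give
\[
\E\big[\|e_{t+1}\|^2\mid\theta_0,\dots,\theta_t\big]\le\|e_t\|^2+\cV(\theta_t).
\]
Thus $\E\|e_t\|^2\le V$ for $t\le N$. Let $t^*$ be the first time with $\|e_t\|>\varepsilon$, or $N$ if that is earlier. Summing up to this stopping time gives
\begin{equation}\label{eq:stop}
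\varepsilon^2\,\Prob\Big(\max_{t\le N}\|e_t\|>\varepsilon\Big)\le\E\|e_{t^*}\|^2\le\E\sum_{t<t^*}\cV(\theta_t)\le V .
\end{equation}

\emph{The total variance.} We have $\E\|F(\theta_t)\|^2\le2M^2+2L^2V$ and $N\rho^{2q}\le\rho$. Summing \eqref{eq:mj} over $t$ and applying Lemma~\ref{lem:budget} at each lag $sh_j\le h_j$ gives
\[
\sum_{t<N}\E m_j(\theta_t)\le72\cdot8^{-j}\eta^2\rho\,(M^2+L^2V)+2880\,q^2\Lambda^2\Big(\tfrac12LM^2\eta^38^{-j}+L^2\eta^24^{-j}V\Big).
\]
Insert this in \eqref{eq:var}. Since $\sum(3/8)^j=8/5$, $\sum(3/4)^j=4$ and $\Lambda\ge3$,
\[
V\le2\cdot10^4q^2\Lambda^2LM^2\eta^3+10^5(q\Lambda L\eta)^2V .
\]
The last term is at most $V/10$. Therefore $V\le3\cdot10^4q^2\Lambda^2LM^2\eta^3$, which proves both bounds.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{The Upper Bound}
Take $q=2+\lceil\ln(K+Q)\rceil$, $N=\lceil Aq\Lambda\mathcal C\rceil$ and $\eta=T/N$, with a large absolute constant $A$. Then $q\Lambda L\eta\le1/A$, $\rho\le2/A$ and $N\rho^{2q-1}=2\Lambda K\rho^{2q-2}\le1$.

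If $K^{1/3}Q^{2/3}\le\mathcal C$, Theorem~\ref{thm:upper} bounds the failure probability by $Cq^2\Lambda^2KQ^2/N^3\le C/A^3$.

Otherwise $B^{2/5}\le\mathcal C$ and $Q>K$, that is, $\varepsilon<M/L$. Repeating the derivation of \eqref{eq:mj} and \eqref{eq:var} with the second form of Lemma~\ref{lem:step} gives
\[
\cV(x)\le C\eta^2\big(\rho^{2q}\|F(x)\|^2+\Lambda^2H^2\eta^4\|F(x)\|^4\big).
\]
For $t<t^*$ we have $\|F(\theta_t)\|\le M+L\varepsilon\le2M$. By \eqref{eq:stop}, the failure probability is at most $C(Q^2\rho^{2q}+\Lambda^2B^2/N^5)\le C/A^2$.

In both cases it is at most $1/20$ for large $A$. Aborting after $420q^2N$ evaluations adds at most $1/20$, by Markov's inequality. Finally, $q^2N\le C\,\mathcal C\ln^4(K+Q)$.

\subsection{The Lower Bound $cK$}
All hard instances below start at $\theta_0=0$.

\begin{lemma}\label{lem:linear}
Let $\lambda>0$ and let $k\ge0$ be an integer with $(2k+3)\lambda\le3/2$. For every randomized algorithm making at most $k$ queries there is an affine, $L$-Lipschitz, $(\lambda L/5)$-strongly monotone $F$ with $\|F(0)\|=M$ such that, with probability at least $1/2$, the output is farther than $M/(\lambda L)$ from the zero of $F$.
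\end{lemma}

\begin{proof}
By scaling, take $L=5$ and $M=1$. Let $S=(X-X^\top)/\sqrt{2d}$, where $X$ is a $d\times d$ standard Gaussian matrix. As $d\to\infty$, $\|X\|/\sqrt d\to2$ in probability, so $\Prob(\|S\|\le3)\to1$. Fix a unit vector $u_1\in\R^d$ and define, on $\R\times\R^d$,
\[
F(x,z)=\big(\lambda x-\sqrt\lambda\langle u_1,z\rangle-1,\ \ \lambda z+Sz+\sqrt\lambda\,xu_1\big).
\]
This operator is $\lambda$-strongly monotone, and it is $5$-Lipschitz when $\|S\|\le3$.

Fix the seed of the algorithm. Below, $o(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$, uniformly over deterministic algorithms. Each query requires one product with $S$. We may therefore assume that the algorithm adaptively picks orthonormal $s_1,\dots,s_{k+1}$, sees $Ss_1,\dots,Ss_k$, and returns a $z$-component in $\mathrm{span}(s_1,\dots,s_{k+1})$. Put
\[
V_i=\mathrm{span}(u_1,s_1,Ss_1,\dots,s_i,Ss_i),\qquad V_i^+=V_i+\mathrm{span}(s_{i+1}).
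\]
Let $P$ project onto $\{s_1,\dots,s_i\}^\perp$. The first $i$ answers determine $S-PSP$, which maps into $V_i$ and vanishes on $V_i^\perp$. Given these answers, $PSP$ has the law of $P\tilde SP$ for an independent copy $\tilde S$. This follows by induction on $i$ from orthogonal invariance and independence of the entries above the diagonal. It has two consequences.
\begin{enumerate}[label=(\alph*)]
\item The conditional law of $S$ is invariant under conjugation by orthogonal maps that fix $V_i$ pointwise.
\item The component $f_i$ of $Ss_{i+1}$ orthogonal to $V_i^+$ is conditionally $\mathcal N(0,I/d)$ on $(V_i^+)^\perp$. In particular $\|f_i\|=1+o(1)$.
\end{enumerate}
Let $u_1,u_2,\dots$ be the orthonormal Lanczos vectors of $S$, so that $Su_j=\beta_ju_{j+1}-\beta_{j-1}u_{j-1}$ with $\beta_0=0$. Applying (b) to the Lanczos process itself gives $\beta_j=1+o(1)$ for each fixed $j\ge1$.

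We claim that for fixed $i\le k$ and $j\ge i+2$, the projections of $u_j$ onto $V_i$ and $V_i^+$ are $o(1)$. This is clear for $V_0$. By (a), the component of $u_j$ orthogonal to $V_i$ is conditionally isotropic. Its squared inner product with the additional unit direction of $V_i^+$, if there is one, thus has mean at most $1/(d-2i-1)$. So the claim passes from $V_i$ to $V_i^+$. Next, $V_{i+1}=V_i^+\oplus\mathrm{span}(f_i)$, and for $j\ge i+3$,
\[
\langle f_i,u_j\rangle=\langle Ss_{i+1},u_j\rangle+o(1)=-\langle s_{i+1},\beta_ju_{j+1}-\beta_{j-1}u_{j-1}\rangle+o(1)=o(1).
\]
Together with (b), this passes the claim to $V_{i+1}$.

Let $r\in[1-\lambda/2,1)$ solve $r^2+\lambda r=1$. Put $\bar x=1/(\lambda(1+r))$ and $z_j=\sqrt\lambda\,\bar x(-r)^j$ for $j\ge0$. Then $\lambda z_j+z_{j-1}-z_{j+1}=0$. For fixed $n$, the point $\tilde\theta=(\bar x,\sum_{j=1}^nz_ju_j)$ therefore has $\|F(\tilde\theta)\|\le2|z_n|+o(1)$. It lies within $2|z_n|/\lambda+o(1)$ of the zero of $F$. By the claim, its distance from $\R\times V_k^+$, which contains the output, is at least $(\sum_{j=k+2}^nz_j^2)^{1/2}-o(1)$. Finally,
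\[
\sum_{j\ge k+2}z_j^2=\bar x^2r^{2k+3}\ge\bar x^2\Big(1-\frac{(2k+3)\lambda}2\Big)\ge\frac1{16\lambda^2}.
\]
Choose $n$ large and then let $d\to\infty$. With probability tending to $1$, we have $\|S\|\le3$ and an error above $1/(5\lambda)$. Averaging over the seed and then fixing a suitable $S$ proves the lemma.
\end{proof}

For $K\ge60$, apply the lemma with $\lambda=15/K$ and $k=\lfloor K/40\rfloor$. The operator is $(3/T)$-strongly monotone, so its zero $\theta^*$ satisfies $\|\Phi_T0-\theta^*\|\le e^{-3}MT/3<MT/60$. With probability at least $1/2$, the output misses $\theta^*$ by more than $MT/15$. It then misses $\Phi_T0$ by more than $MT/20\ge\varepsilon$. For $K<60$, one query is needed to distinguish the constant fields $\pm M$ on $\R$. Hence $\Nd\ge\Nr\ge cK$ for every $H$.

\subsection{The Remaining Lower Bounds}\label{app:bumps}
Fix an integer $m\ge1$, and put $\gamma=1/(4T)$ and $\ell=MT/(2m)$. Let $\psi(s)=s^2(1-s)^2$ on $[0,1]$, extended by zero. Then $\int\psi=1/30$, $|\psi'|\le1/5$, and $\psi'$ is $2$-Lipschitz. For $\omega\in\{-1,0,1\}^m$ consider
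\[
F_\omega(x,z)=\big(\gamma x-M,\ \ Az-g_\omega(x)e\big),\qquad g_\omega(x)=a\sum_{i=0}^{m-1}\omega_i\,\psi(x/\ell-i).
\]
The linear map $A$, the unit vector $e$ and the amplitude $a$ are chosen below. The Jacobian of $F_\omega$ is $(2a/\ell^2)$-Lipschitz. If $\langle Az,z\rangle\ge\beta\langle e,z\rangle^2$ for all $z$, then $F_\omega$ is monotone as soon as
\begin{equation}\label{eq:mono}
a/(5\ell)\le2\sqrt{\gamma\beta}.
\end{equation}
On $[0,T]$ the first coordinate moves with speed $Me^{-\gamma\tau}\in[3M/4,M]$, so it crosses all $m$ cells. The second coordinate ends at
\[
z(T)=\sum_i\omega_iv_i,\qquad v_i=a\int_0^T\psi(x(\tau)/\ell-i)\,e^{-(T-\tau)A}e\,d\tau ,
\]
and $\int_0^T\psi(x(\tau)/\ell-i)\,d\tau\ge\ell/(30M)$. A query depends on at most one $\omega_i$, namely that of the cell containing its first coordinate. An algorithm with at most $m/2$ queries thus leaves a set $U$ of at least $m/2$ cells unvisited.

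\medskip\noindent\textbf{Deterministic Algorithms:}
Take $z\in\R$, $e=1$, $A=\beta=\gamma$ and $a=\frac12\min\{\ell/T,H\ell^2\}$. Then \eqref{eq:mono} holds, $F_\omega$ satisfies Assumption~\ref{ass:F}, and $v_i\ge a\ell/(40M)$. Run the algorithm on $F_0$. It receives the same answers for $\omega=\pm\mathbf 1_U$. On one of these two instances its error is at least
\[
\frac m2\cdot\frac{a\ell}{40M}\ge c\,\varepsilon\min\{Q/m,\,B/m^2\}.
\]
This exceeds $\varepsilon$ when $m\le c\min\{Q,B^{1/2}\}$. With $\Nd\ge cK$, the deterministic bound follows.

\medskip\noindent\textbf{Randomized Algorithms:}
We now want $\beta$ of order $L$, which permits larger bumps in \eqref{eq:mono}. To keep their effect from being damped, we let a skew part carry it away from $e$. View $\mathbb C^n$, with $n=\lceil K/16\rceil$, as a real Euclidean space, and set
\[
S=\mathrm{diag}\big(2\pi\mathrm ik/T\big)_{k=0}^{n-1},\qquad e=n^{-1/2}(1,\dots,1),\qquad \beta=L/32,\qquad Az=Sz+\beta\langle e,z\rangle e .
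\]
Then $\|A\|\le L/2$. With $a=\frac12\min\{\ell\sqrt{L/T},H\ell^2\}$, condition \eqref{eq:mono} holds and $|g_\omega'|\le L/10$. So $F_\omega$ satisfies Assumption~\ref{ass:F}.

Let $d(\tau)=e^{-\tau A}e-e^{-\tau S}e$ and $\varphi(\tau)=\langle e,e^{-\tau S}e\rangle$. Since $S$ is skew,
\[
\tfrac{d}{d\tau}\|d\|^2=-2\beta\langle e,d\rangle\big(\langle e,d\rangle+\varphi\big)\le\beta\varphi^2/2 .
\]
Parseval's identity gives $\int_0^T\varphi^2\le T/n\le16/L$. Hence $\|d\|\le1/2$ and $\|e^{-\tau A}e\|\ge1/2$ on $[0,T]$. If $m\ge2K$, a cell is crossed in time at most $1/(3L)$, during which $e^{-(T-\tau)A}e$ moves by at most $1/6$. Therefore $\|v_i\|\ge a\ell/(90M)$.

Draw the $\omega_i$ as independent uniform signs. Condition on the seed and on the signs of the visited cells. The output is then fixed, while $\Xi=\sum_{i\in U}\omega_iv_i$ is still a sum with independent uniform signs. Its second moment $s^2=\sum_{i\in U}\|v_i\|^2$ satisfies $\E\|\Xi\|^4\le3s^4$. The Paley--Zygmund inequality gives $\Prob(\|\Xi\|>s/3)\ge(8/9)^2/3$. When $\|\Xi\|>s/3$, no point is within $s/3$ of both $\Xi$ and $-\Xi$. By symmetry, with probability at least $(8/9)^2/6>1/10$ the error exceeds
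\[
\frac s3\ge c\sqrt m\,\frac{a\ell}M\ge c\,\varepsilon\min\big\{K^{1/2}Q\,m^{-3/2},\ B\,m^{-5/2}\big\}.
\]
Take $m=\lfloor c_1\min\{K^{1/3}Q^{2/3},B^{2/5}\}\rfloor$ with a small absolute $c_1>0$. If $m\ge2K$, the right side is at least $\varepsilon$, so $\Nr>m/2$. If $m<2K$, then $\mathcal C\le CK$. In either case, together with $\Nr\ge cK$, we obtain $\Nr\ge c\,\mathcal C$. \qed

\section{Proof of Theorem \ref{thm:select}}\label{app:select}
\begin{proof}
\emph{Existence and the upper bound.} By \eqref{eq:growth}, the distance from $\theta_0$ to $\mathrm{zer}(F)$ is at most $M/\mu$, and along the flow it decays at least like $e^{-\mu\tau}$. The distance to any fixed zero is nonincreasing. Comparing with the zero $\Pi\Phi_\tau\theta_0$ gives
\[
\|\Phi_s\theta_0-\Phi_\tau\theta_0\|\le2e^{-\mu\tau}M/\mu\qquad(s\ge\tau).
\]
So $\theta_\infty$ exists, and it lies within $\varepsilon/2$ of $\Phi_T\theta_0$ for $T=\ln(4R)/\mu$. Apply Theorem~\ref{thm:main} at accuracy $\varepsilon/2$, where $K=\kappa\ln(4R)$ and $Q=2R\ln(4R)$.

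\emph{The term $\kappa$.} Lemma~\ref{lem:linear} with $\lambda=5/\kappa$ shows that $c\kappa$ queries are needed, because $M/(5\mu)>\varepsilon$. This proves both lower bounds when $R\le C\kappa$. For larger $R$ we construct convex instances.

\emph{A convex bump.} On $\R^2$ let
\[
G_0(s,\zeta)=s^2/2+2(|\zeta|-2)_+,\qquad G_1=\max\{G_0,\,4-\zeta\}.
\]
Let $\chi$ be a smooth probability density supported in $[-1,1]^2$ and even in each variable. Then $\chi*G_0=s^2/2+\mathrm{const}+W_1(\zeta)$, where $W_1\ge0$ is even, convex and zero on $[-1,1]$. Put
\[
W(\zeta)=W_1(\zeta)+\tfrac12(|\zeta|-1)_+^2,\qquad b=\chi*(G_1-G_0)\ge0 .
\]
The function $s^2/2+W+b$ is convex, because $\chi*G_1$ is. The inequality $G_1>G_0$ forces $s^2<12$ and $|\zeta|<8$, so $b$ is smooth with compact support in $\{|s|<5\}$. For $|\zeta|\le2$ we have $G_1-G_0=(4-\zeta-s^2/2)_+$. Consequently
\begin{equation}\label{eq:push}
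-1\le\partial_\zeta b\le0\ \text{ for }|\zeta|\le1,\qquad \partial_\zeta b=-1\ \text{ for }|s|,|\zeta|\le1 .
\end{equation}
Let $C_0\ge1$ bound $|\partial_sb|$ and the Lipschitz constants of $W'$ and of $\nabla(s^2/2+W+b)$.

\emph{The instances.} Let $m\ge\kappa\ge2C_0$, and put $\gamma=2\mu$, $\ell=M/(40\gamma m)$ and $x_i=(10i-5)\ell$. Fix a width $w\in[\ell\sqrt{C_0\gamma/L},\,\ell]$ and indices $k(i)\in\{1,\dots,m\}$. For $\omega\in\{-1,0,1\}^m$ define, on $\R\times\R^m$,
\[
f_\omega(x,z)=\frac\gamma2\Big(x-\frac M\gamma\Big)^2+\gamma\ell^2\sum_{k=1}^mW\Big(\frac{z_k}w\Big)+\gamma\ell^2\sum_{i=1}^m|\omega_i|\,b\Big(\frac{x-x_i}\ell,\frac{\omega_iz_{k(i)}}w\Big).
\]
The bumps are supported inside the disjoint slabs $|x-x_i|<5\ell$, which lie in $0<x<M/(4\gamma)$. Thus $f_\omega$ is locally convex, hence convex, and each query depends on at most one $\omega_i$. The gradient is Lipschitz with constant $C_0\gamma\ell^2/w^2\le L$, and $\|\nabla f_\omega(0)\|=M$. The function vanishes on $\{M/\gamma\}\times[-w,w]^m$ and is at least $\mu$ times the squared distance to this set. By convexity, \eqref{eq:growth} holds.

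As long as $z\in[-w,w]^m$, the flow crosses the slabs with $\dot x\in[M/2,2M]$, since $C_0\gamma\ell\le M/4$. By \eqref{eq:push}, crossing slab $i$ changes only the coordinate $z_{k(i)}$ of $z$. The change is $\omega_i$ times a number in $[\Delta,20\Delta]$, where
\[
\Delta=\gamma\ell^3/(wM).
\]
After the last slab, $z$ is constant.

\emph{Deterministic algorithms.} Take $w=\ell$ and $k(i)=1$ for all $i$. Then $20m\Delta=w/2$, so $z$ stays in the box. As in Appendix~\ref{app:bumps}, an algorithm with at most $m/2$ queries cannot distinguish $\omega=\pm\mathbf 1_U$ for some $U$ with $|U|\ge m/2$. The two limits differ by at least $m\Delta=\varepsilon R/(3200m)$. This exceeds $2\varepsilon$ for $m=\lfloor cR\rfloor$, and this $m$ is at least $\kappa$ when $R\ge C\kappa$.

\emph{Randomized algorithms.} Take $w=\ell\sqrt{C_0\gamma/L}$, $k(i)=i$ and independent uniform signs $\omega_i$. Then $20\Delta/w=\kappa/(4C_0m)<1$, so again $z$ stays in the box. The limit satisfies $\omega_iz_i\ge\Delta$ for every $i$. After at most $m/2$ queries, at least $m/2$ signs are conditionally independent and uniform. With probability at least $1/2$, the output $\hat z$ therefore has $\omega_i\hat z_i\le0$ for at least $m/4$ indices. Its error is then at least
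\[
\Delta\sqrt m/2\ge c\,\varepsilon R\sqrt\kappa\,m^{-3/2}.
\]
This exceeds $\varepsilon$ for $m=\lfloor c\kappa^{1/3}R^{2/3}\rfloor$, which is at least $\kappa$ when $R\ge C\kappa$.
\end{proof}

\end{document}
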